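# Delta Learning Without Martingales: A Short Proof that Weak Teachers can Improve a Strong Student

Claude

*Autonomous unpublished manuscript*

## Abstract

A student model can improve by learning to prefer one weak teacher over a weaker one. Geng et al. (2025) prove this for logistic regression by analyzing exact-gradient training and then passing to SGD through martingale concentration. We give a shorter, self-contained proof. The trained student equals the initial student plus a multiple of a sample mean. One exponential moment controls this mean, and one quadratic inequality converts it into a gain. Under the same condition $\kappa>0$, we obtain the same gain of order $\kappa^2$ with probability $1-\delta$. The constants are explicit, any batch size is allowed, and $O((d+\log(1/\delta))/\kappa^2)$ examples suffice.

## 1 Introduction

Imitating a weak teacher seems an unlikely way to improve a strong model. The **delta learning hypothesis** of Geng et al. (2025) proposes that *comparing* two weak teachers can work instead, since their difference may point toward the truth even when both are far from it. Alongside experiments on language models, Geng et al. support the hypothesis with a guarantee for logistic regression, their Theorem 6.1.

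Their proof follows two students, one trained with exact gradients and one with SGD. It differentiates the first student's alignment with the ground truth and turns a positive slope into a quantitative gain. It then bounds the distance between the two students by martingale concentration and transfers the gain from one to the other. How much of this machinery does the result need?

We show that a direct computation is enough. A quadratic inequality bounds the gain from *any* displacement of the student, so we can apply it straight to the random displacement produced by SGD. This replaces both the calculus and the transfer step. The displacement is an average of independent Gaussian vectors, each multiplied by a number in $\{-1,0,1\}$. Comparing with the unmultiplied Gaussians replaces the martingale argument.

The resulting proof uses only Gaussian integrals and the Cauchy–Schwarz, AM–GM, Jensen and Markov inequalities.

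## 2 A Warm-up: When Does a Step Help?

We start with no teachers and no randomness. Let $u$ (a student) and $\theta^*$ (the ground truth) be unit vectors in Euclidean space $\mathbb R^d$. Set

$$\alpha_0:=\langle u,\theta^*\rangle,\qquad w:=\theta^*-\alpha_0u. \tag{1}$$

The vector $w$ is the part of the truth that the student is missing. It satisfies $\langle w,u\rangle=0$ and $\|w\|\le1$.

**Lemma 2.1 (Gain from an arbitrary step).** *For every $h\in\mathbb R^d$ with $u+h\ne0$,*

$$\cos(u+h,\theta^*)-\alpha_0\ \ge\ \frac{\langle w,h\rangle-\frac12\|h\|^2}{\|u+h\|}.$$

*Proof.* Write $\theta=u+h$. Since $\theta^*=w+\alpha_0u$ and $\langle w,u\rangle=0$,

$$\langle\theta^*,\theta\rangle-\alpha_0\|\theta\|=\langle w,h\rangle-\alpha_0\big(\|\theta\|-\langle u,\theta\rangle\big).$$

By Cauchy–Schwarz and AM–GM,

$$0\le\|\theta\|-\langle u,\theta\rangle\le\tfrac12\big(1+\|\theta\|^2\big)-\langle u,\theta\rangle=\tfrac12\|h\|^2.$$

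Now use $\alpha_0\le1$ and divide by $\|\theta\|$. ∎

A step therefore helps whenever its inner product with $w$ exceeds half its squared length. We next show that preference tuning takes such a step.

## 3 Delta Learning in Logistic Regression, Simply

### 3.1 Setup and Notation

**Data.** We work in the model of Geng et al. (2025). Inputs are $x\sim\mathcal N(0,I_d)$, and the correct label is $\mathbb 1\{\langle\theta^*,x\rangle\ge0\}$ for a unit vector $\theta^*$. A model $\theta$ predicts $p_\theta(1\mid x)=1/(1+e^{-\langle\theta,x\rangle})$. Its classification accuracy is an increasing function of $\cos(\theta,\theta^*)=\langle\theta,\theta^*\rangle/\|\theta\|$.

**Student and teachers.** Fix nonzero vectors $\theta_0$ (the student), $\theta_c$ (the chosen teacher) and $\theta_r$ (the rejected teacher). Their cosines with $\theta^*$ are $\alpha_0,\alpha_c,\alpha_r$, with $\alpha_c>\alpha_r$. The student may be better than both teachers. Define

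$$u:=\frac{\theta_0}{\|\theta_0\|},\qquad v_\Delta:=\frac{\theta_c}{\|\theta_c\|}-\frac{\theta_r}{\|\theta_r\|},$$

and let $w$ be as in (1).

**Training.** The teachers label each input with $y_c=\mathbb 1\{\langle\theta_c,x\rangle\ge0\}$ and $y_r=\mathbb 1\{\langle\theta_r,x\rangle\ge0\}$. Starting from $\theta_0$, we run $T$ steps of SGD with learning rate $\eta>0$ on the loss

$$\mathcal L_{\rm pref}(\theta;x)=-\big(\log p_\theta(y_c\mid x)-\log p_\theta(y_r\mid x)\big).$$

Each step averages the gradient over $B$ fresh independent inputs. We denote the final student by $\theta_T$, and the sample size and normalized training horizon by

$$n:=BT,\qquad \lambda:=\frac{\eta T}{\sqrt{2\pi}\,\|\theta_0\|}.$$

**The success condition.** Let $P$ be the orthogonal projection onto $(\theta^*)^\perp$. Condition C1 of Geng et al. is

$$\kappa:=\underbrace{(\alpha_c-\alpha_r)(1-\alpha_0^2)}_{\text{signal}}-\underbrace{\alpha_0\langle Pu,Pv_\Delta\rangle}_{\text{noise}}>0. \tag{C1}$$

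Since $\langle\theta^*,v_\Delta\rangle=\alpha_c-\alpha_r$ and $\langle u,v_\Delta\rangle=\alpha_0(\alpha_c-\alpha_r)+\langle Pu,Pv_\Delta\rangle$, we have

$$\kappa=\langle w,v_\Delta\rangle\le\|v_\Delta\|\le2. \tag{2}$$

So C1 says that the teachers' delta correlates positively with what the student is missing. Equivalently, $t\mapsto\cos(\theta_0+tv_\Delta,\theta^*)$ has positive slope $\kappa/\|\theta_0\|$ at zero, which is how Geng et al. arrive at the condition.

### 3.2 Delta Learning Succeeds at Every Batch Size

**Theorem 3.1 (Delta learning).** *Assume C1 and fix $\delta\in(0,1)$. Suppose that*

$$\lambda\le\frac{\kappa}{\|v_\Delta\|^2}\qquad\text{and}\qquad n\ge 2^{12}\,\frac{d+\ln(1/\delta)}{\kappa^2}.$$

*Then, with probability at least $1-\delta$,*

$$\cos(\theta_T,\theta^*)>\cos(\theta_0,\theta^*)+\frac{\lambda\kappa}{9}.$$

*In particular, at $\lambda=\kappa/\|v_\Delta\|^2$ the gain exceeds $\kappa^2/(9\|v_\Delta\|^2)\ge\kappa^2/36$.*

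Taking batches of size proportional to $d$ gives the guarantee in the form of Geng et al.'s Theorem 6.1.

**Corollary 3.2 (Large batches).** *Assume C1, and fix $\delta\in(0,1)$ and constants $b>0$ and $0<c\le\sqrt{2\pi}$. Suppose that*

$$B\ge bd,\qquad \eta\le\frac{bc}{2^{12}\ln(e/\delta)}\cdot\frac{\kappa^3\|\theta_0\|}{\|v_\Delta\|^2},\qquad T=\frac{c\,\kappa\|\theta_0\|}{\eta\|v_\Delta\|^2}.$$

*Then, with probability at least $1-\delta$,*

$$\cos(\theta_T,\theta^*)-\cos(\theta_0,\theta^*)>\frac{c\,\kappa^2}{23\|v_\Delta\|^2}\ge\frac{c\,\kappa^2}{92}.$$

*Proof.* The hypotheses give $n\ge2^{12}d\ln(e/\delta)/\kappa^2$, and $d\ln(e/\delta)\ge d+\ln(1/\delta)$. They also give $\lambda=c\kappa/(\sqrt{2\pi}\|v_\Delta\|^2)$. Apply Theorem 3.1, using $9\sqrt{2\pi}<23$ and (2). ∎

**Remark 1 (The original schedule).** Geng et al. take $B=\Theta(d)$ and

$$\eta=\tilde\Theta\Big(\kappa^2\|\theta_0\|\min\Big\{\frac1{\sqrt d},\frac{\kappa}{\|v_\Delta\|^2}\Big\}\Big),\qquad T=\frac{\kappa\|\theta_0\|}{4\eta\|v_\Delta\|^2},$$

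where $\tilde\Theta$ absorbs a small constant and logarithmic factors. This falls under Corollary 3.2 with $c=1/4$, and the $1/\sqrt d$ restriction is not needed. We quote this schedule from memory and have not checked it against the printed statement, so the corollary leaves $b$ and $c$ free and allows every smaller learning rate. None of our proofs relies on the quotation.

**Remark 2 (The horizon is nearly the longest possible).** After a change of constants, the same proof allows $\lambda\le s\kappa/\|v_\Delta\|^2$ for any fixed $s<2$. For every $s>2$, training can hurt the student. See Appendix A.

### 3.3 Proof of Theorem 3.1

**Training computes a sample mean.** We have $\log p_\theta(y\mid x)=y\langle\theta,x\rangle-\log(1+e^{\langle\theta,x\rangle})$. Hence $\mathcal L_{\rm pref}=-\langle\theta,z\rangle$, where $z:=(y_c-y_r)x$. The gradient $-z$ does not depend on $\theta$, so summing the updates gives

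$$\frac{\theta_T}{\|\theta_0\|}=u+\lambda\hat v,\qquad \hat v:=\frac{\sqrt{2\pi}}{n}\sum_{i=1}^nz_i, \tag{3}$$

with $z_1,\dots,z_n$ independent copies of $z$.

For a unit vector $q$, the component of $x$ orthogonal to $q$ has mean zero and is independent of $\langle q,x\rangle$. Thus

$$\mathbb E\big[\mathbb 1\{\langle q,x\rangle\ge0\}\,x\big]=\mathbb E\big[\max\{\langle q,x\rangle,0\}\big]\,q=\frac{q}{\sqrt{2\pi}}.$$

Applying this to both teachers gives $\mathbb E\hat v=v_\Delta$.

**The sample mean is close to the delta.** Fix $a\in\mathbb R^d$. Using Jensen's inequality, then AM–GM, then $|\langle a,z\rangle|\le|\langle a,x\rangle|$, we get

$$\mathbb Ee^{\langle a,z-\mathbb Ez\rangle}\le\mathbb Ee^{\langle a,z\rangle}\cdot\mathbb Ee^{-\langle a,z\rangle}\le\big(\mathbb E\cosh\langle a,z\rangle\big)^2\le\big(\mathbb E\cosh\langle a,x\rangle\big)^2=e^{\|a\|^2}.$$

By independence, $S:=\sum_i(z_i-\mathbb Ez)$ satisfies $\mathbb Ee^{\langle a,S\rangle}\le e^{n\|a\|^2}$ for every $a$. Take $a=g/(2\sqrt n)$ for an independent $g\sim\mathcal N(0,I_d)$. Integrating first over $g$ gives the left side below, and integrating first over $S$ gives the right:

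$$\mathbb Ee^{\|S\|^2/(8n)}=\mathbb Ee^{\langle g,S\rangle/(2\sqrt n)}\le\mathbb Ee^{\|g\|^2/4}=2^{d/2}\le e^d.$$

By Markov's inequality, $\|S\|^2\le8n(d+\ln(1/\delta))$ with probability at least $1-\delta$. On this event, since $16\pi<64$,

$$\|\hat v-v_\Delta\|=\frac{\sqrt{2\pi}}{n}\|S\|\le8\sqrt{\frac{d+\ln(1/\delta)}{n}}\le\frac\kappa8. \tag{4}$$

**The resulting step helps.** Assume (4) and put $h=\lambda\hat v$. From (2), $\|w\|\le1$ and $\lambda\|v_\Delta\|^2\le\kappa$,

$$\langle w,h\rangle\ge\tfrac78\lambda\kappa,\qquad \|h\|^2\le\big(\tfrac98\lambda\|v_\Delta\|\big)^2\le\tfrac{81}{64}\lambda\kappa.$$

The first bound shows that $u+h\neq0$, because $\langle w,u\rangle=0$. The second shows that $\|u+h\|\le1+\frac98$, because $\lambda\kappa\le\kappa^2/\|v_\Delta\|^2\le1$. By (3) and Lemma 2.1,

$$\cos(\theta_T,\theta^*)-\alpha_0\ \ge\ \frac{\frac78-\frac{81}{128}}{1+\frac98}\,\lambda\kappa\ =\ \frac{31}{272}\,\lambda\kappa\ >\ \frac{\lambda\kappa}{9}.\qquad∎$$

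## 4 Related Work

**Learning from weak pairs.** The model, Condition C1 and the theorem are due to Geng et al. (2025), as is the observation that the expected update points along $v_\Delta$ throughout training. Theirs is the only earlier proof we know of. Their Corollary 6.2 shows that most teacher pairs with a performance gap satisfy C1 in high dimensions, and it combines with Theorem 3.1 unchanged. Later work studies delta learning for reasoning (Lee et al., 2026), aggregates several preference deltas (Sun et al., 2026), and identifies biases caused by using a single pair of generators (Curci et al., 2026).

**Averaging estimators for halfspaces.** Estimating a halfspace by a label-weighted average of inputs is classical; see Servedio (1999) and Plan and Vershynin (2013). Equation (3) expresses the student's displacement as the difference of two such estimators, one for each teacher.

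**Sub-Gaussian vectors.** Both devices in our concentration step are known. The comparison through $\cosh$ is a form of the textbook symmetrization argument. We take the integration against an auxiliary Gaussian from the proof of Hsu, Kakade and Zhang (2012, Theorem 1). Our contribution is to combine these with Lemma 2.1, which applies directly to the SGD iterate.

## 5 Conclusion

We have given an elementary proof of the delta learning theorem. Preference tuning adds an estimate of the teachers' delta to the student. The benefit is linear in the length of this step and the cost is at most quadratic, so a step of the right length yields a gain of order at least $\kappa^2$.

**Limitations.** Like the original theorem, ours concerns Gaussian inputs and the naive preference loss. The DPO gradient depends on the current parameters, so (3) does not hold for DPO. We have not optimized the constants.

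## A How Long Can the Student Train?

This appendix verifies Remark 2. It is not needed for Theorem 3.1.

**Horizons with $s<2$ help.** Suppose $\lambda\le s\kappa/\|v_\Delta\|^2$ with $0<s<2$. Choose $\varepsilon>0$ small enough that $m:=1-\varepsilon-\frac s2(1+\varepsilon)^2$ is positive, and take $n\ge64(d+\ln(1/\delta))/(\varepsilon\kappa)^2$. With probability at least $1-\delta$, the first inequality in (4) gives $\|\hat v-v_\Delta\|\le\varepsilon\kappa$. Then $h=\lambda\hat v$ satisfies

$$\langle w,h\rangle\ge(1-\varepsilon)\lambda\kappa,\qquad\|h\|^2\le s(1+\varepsilon)^2\lambda\kappa,\qquad\|h\|\le s(1+\varepsilon).$$

By Lemma 2.1, the gain is at least $m\lambda\kappa/(1+s(1+\varepsilon))$.

**Horizons with $s>2$ can hurt.** In the plane, let $\theta^*,\theta_0,\theta_c,\theta_r$ be the unit vectors at angles $0$, $\varphi$, $\varphi-\pi/4$ and $\varphi+\pi/4$, for small $\varphi>0$. Then $\alpha_c>\alpha_r$. With $q=(\sin\varphi,-\cos\varphi)$, we have

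$$w=(\sin\varphi)\,q,\qquad v_\Delta=\sqrt2\,q,\qquad\kappa=\sqrt2\sin\varphi>0.$$

Fix $\lambda=s\kappa/\|v_\Delta\|^2$ and let $n\to\infty$. By (3) and the law of large numbers, $\theta_T$ converges in probability to $u+sw$. The angle of this vector is

$$\varphi-\arctan(s\sin\varphi)=(1-s)\varphi+O(\varphi^3).$$

For $s>2$ and sufficiently small $\varphi$, this exceeds $\varphi$ in absolute value. The trained student is therefore worse than the initial one with probability tending to one.
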